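\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}_n}
\newcommand{\dto}{\overset{d}{\to}}

\title{Consistency of Bregman Hyperlink Regression via One Random Tuple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{hyperlink weight} is a response attached to a tuple of $U$ data vectors,
and \emph{Bregman hyperlink regression}~(BHLR) fits its conditional mean by
minimizing a Bregman divergence. Okuno and Shimodaira showed that BHLR is
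consistent, although overlapping tuples are dependent. Their proof, like the
standard one, first shows that the loss converges uniformly in the parameter.
We give a shorter proof that needs neither uniform nor pointwise convergence of
the loss. Any statistic is asymptotically independent of one tuple drawn at
random from the dataset, and Fatou's lemma, applied to that tuple, yields
consistency. The proof uses only a continuous model, a strictly convex generating
function, and integrable weights. Integrability is implicit in the original
theorem, and an example shows that it cannot be omitted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Relational data often record one number for each group of $U$ nodes, such as the
number of papers that $U$ researchers have written together. When every node
carries a \emph{data vector}, this \emph{hyperlink weight} can be regressed on the
vectors in the group. Okuno and Shimodaira~\cite{OS20} introduced Bregman
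hyperlink regression~(BHLR) for this purpose, extending their work on pairs of
nodes~\cite{OS19}. Their main statistical result \cite[Theorem~1]{OS20} is
\textbf{consistency}: if the model is correctly specified, the fitted function
converges to the conditional mean of the weight, for every $U$.

Two difficulties arise in proving it. The first is that tuples with a common node
are dependent. In \cite{OS20}, this is handled by proving a law of large
numbers~(LLN) for such arrays, and applying it to three parts of the loss. The
second is that the estimator depends on the data, so that an LLN at a fixed
parameter is not enough. This is handled by a Lipschitz estimate with six terms
and a uniform convergence theorem of Newey~\cite{New91}.

We treat both difficulties with one observation. Draw a tuple at random from the
dataset. The expected loss on that tuple is exactly the expected training loss.
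On the other hand, that tuple is asymptotically independent of the estimator,
because two random tuples rarely meet. In the limit, therefore, the training tuple
serves as a test tuple.

\subsection{Contribution}

\begin{enumerate}
\item In Section~\ref{subsec:independence}, we show that a random tuple is
asymptotically independent of every statistic (Proposition~\ref{prop:indep}). This
requires only the variance of an average of indicators, which is the sole
probabilistic estimate in the proof.
\item In Section~\ref{subsec:consistency}, we deduce the consistency of BHLR for
every $U$ (Theorem~\ref{theo:main}). No covering of the parameter space,
equicontinuity estimate, or truncation is involved. Lipschitz continuity, strong
convexity, second derivatives, and second moments, which are assumed in
\cite{OS20}, are not needed.
\item In Section~\ref{subsec:conditions}, we check that Theorem~\ref{theo:main}
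contains the original theorem, and explain how the original moment condition has
to be read.
\end{enumerate}
The separate result on stochastic optimization \cite[Theorem~2]{OS20} is not
considered here.

\subsection{Organization}

Sections~\ref{sec:bd} and~\ref{sec:bhlr} define the divergence and the estimator.
Section~\ref{sec:related} reviews earlier proofs and the ideas that we borrow.
Section~\ref{sec:properties} states the results, and Section~\ref{sec:conclusion}
concludes. The complete proof is in Appendix~\ref{app:proofs}.

\section{Bregman Divergence}
\label{sec:bd}

Let $\varphi$ be a strictly convex function on an interval
$\mathrm{dom}(\varphi)\subset\R$. For $a,b\in\mathrm{dom}(\varphi)$ with $\varphi$
differentiable at $b$, the Bregman divergence~\cite{Bre67} is
\[
d_\varphi(a,b):=\varphi(a)-\varphi(b)-\varphi'(b)(a-b).
\]
It is zero for $a=b$ and positive otherwise. If $\varphi$ is also differentiable
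at $a$, expanding the definition gives the well-known three-point identity
\begin{equation}
d_\varphi(w,b)-d_\varphi(w,a)
=d_\varphi(a,b)+(w-a)\{\varphi'(a)-\varphi'(b)\},
\qquad w\in\mathrm{dom}(\varphi).
\label{eq:three}
\end{equation}
This identity is the reason why the conditional mean minimizes the expected
divergence~\cite{BGW05}.

\section{Bregman Hyperlink Regression (BHLR)}
\label{sec:bhlr}

\subsection{Problem Setting}

Fix $U\in\mathbb{N}$, let $n\ge U$, and put
\[
\J:=\{\bs i=(i_1,\ldots,i_U)\mid 1\le i_1<\cdots<i_U\le n\}.
\]
The data vectors $x_1,\ldots,x_n$ are i.i.d.\ with support $\X\subset\R^p$, and
$X_{\bs i}:=(x_{i_1},\ldots,x_{i_U})$. Given the data vectors, the weights
$w_{\bs i}\in\mathrm{dom}(\varphi)$, $\bs i\in\J$, are independent with laws
$q(\cdot\mid X_{\bs i})$. We use only two consequences of this model for
$Z_{\bs i}:=(w_{\bs i},X_{\bs i})$:
\begin{itemize}
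\item all the $Z_{\bs i}$ have the same law, which does not depend on $n$;
\item $Z_{\bs i}$ and $Z_{\bs j}$ are independent if $\bs i$ and $\bs j$ have no
entry in common.
\end{itemize}
We write $Z=(w,X)$ for a random vector with this common law. The target is
$\mu_*(X):=\E(w\mid X)$, and errors are measured by
$\|f\|:=\{\E f(X)^2\}^{1/2}$, where the expectation is over $X$ alone.

\subsection{Loss Function and Estimator}

Given a model $\mu_\theta:\X^U\to\mathrm{dom}(\varphi)$ with
$\theta\in\Theta\subset\R^r$, the BHLR estimator $\hat\theta_n$ is a minimizer over
$\Theta$ of
\[
L_n(\theta):=\frac1{|\J|}\sum_{\bs i\in\J}
d_\varphi(w_{\bs i},\mu_\theta(X_{\bs i})).
\]
The minimizer need not be unique, and ties may be broken in any measurable way.

\section{Related Works}
\label{sec:related}

\begin{itemize}
\item \textbf{Covering arguments} go back to Wald~\cite{Wal49} and
Jennrich~\cite{Jen69}, and they give the simplest earlier route to the theorem that
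we know. One proves an LLN for the loss, approximates the loss on small balls,
covers $\Theta$ by finitely many of them, and compares the empirical and population
minima. The proof in \cite{OS20} is of this kind, with the covering delegated to
\cite{New91}. One may instead verify a bracketing condition and quote the uniform
LLN for exchangeable arrays \cite[Theorem~2.1]{DDG21}, which builds on
\cite{EW78}; the same steps then take place inside the quoted theorem.
Table~\ref{table:compare} compares the routes. The counting of overlapping tuples,
which we keep, is due to Hoeffding~\cite{Hoe48} and is also used in
\cite{OS19,OS20}.

\item \textbf{Epi-convergence}~\cite{DW88,AW95} obtains consistency of minimizers
from one-sided, Fatou-type inequalities in place of uniform convergence. We borrow
this idea. Those works establish convergence of the random objective function along
almost every sample path, whereas we take the limit in distribution of a single
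finite-dimensional vector.

\item \textbf{Single-example generalization bounds} are the closest in spirit.
Alabdulmohsin~\cite{Ala15,Ala16} studies the joint law of the output of an
algorithm and one random training example. He shows that empirical risk
minimization is consistent if this law approaches a product in total variation.
Other measures of dependence appear in \cite{BZV19,ABWR22}. We use the same joint
law. In those bounds, the dependence must still be shown to be small for the
algorithm at hand. Our point is that asymptotic independence \emph{in distribution}
holds for every statistic, even with overlapping tuples, and that it suffices. We
are not aware of an earlier consistency proof along these lines.
\end{itemize}

\begin{table}[htbp]
\centering
\small
\begin{tabular}{l|l|l|l}
\hline
 & Proof in \cite{OS20} & Direct covering proof & This paper\\
\hline
LLN is needed for & three parts of the loss & the loss and an envelope & indicators\\
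Weights with only $\E|w|<\infty$ & not covered & truncation or $L^1$ LLN & no extra step\\
Control of nearby $\theta$ & Lipschitz estimate & modulus of continuity & none\\
Compactness of $\Theta$ gives & uniform LLN \cite{New91} & finite net, union bound & a subsequence\\
\hline
\end{tabular}
\caption{Ingredients of three proofs of consistency.}
\label{table:compare}
\end{table}

\section{BHLR Properties}
\label{sec:properties}

\subsection{A Random Tuple is Asymptotically Independent of Any Statistic}
\label{subsec:independence}

Let $I=I_n$ be uniformly distributed on $\J$ and independent of the data. Then
$Z_I$ has the same law as $Z$. We write $\dto$ for convergence in distribution.

\begin{prop}
\label{prop:indep}
Let $T_n\in\R^r$ be any measurable function of the data. If $T_n\dto T$ along a
subsequence, then $(T_n,Z_I)\dto(T,Z)$ along that subsequence, where $T$ and $Z$
are independent.
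\end{prop}

The proof is in Appendix~\ref{app:prop}.

\subsection{BHLR is Consistent}
\label{subsec:consistency}

We impose the following conditions.
\begin{enumerate}
\item[(A-1)] $\Theta$ is compact.
\item[(A-2)] $(\theta,X)\mapsto\mu_\theta(X)$ is continuous on $\Theta\times\X^U$.
\item[(A-3)] The support $\X$ is compact.
\item[(A-4)] $\E|w|<\infty$.
\item[(A-5)] $\varphi$ is strictly convex, and $\varphi'$ exists and is continuous
on the set of values taken by $\mu_\theta(X)$.
\end{enumerate}

\begin{theo}
\label{theo:main}
Let $U\in\mathbb{N}$. Suppose that (A-1)--(A-5) hold and that
$\mu_{\theta_*}=\mu_*$ for some $\theta_*\in\Theta$. Then
$\E\|\mu_{\hat\theta_n}-\mu_*\|^2\to0$ as $n\to\infty$. In particular,
\[
\|\mu_{\hat\theta_n}-\mu_*\|\overset{p}{\to}0 .
\]
\end{theo}

The proof is in Appendix~\ref{app:theo}.

\subsection{The Original Theorem is a Special Case}
\label{subsec:conditions}

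Theorem~1 of \cite{OS20} asserts the convergence in probability above, for the same
sampling model, index set and norm, under correct specification and conditions
(C-1)--(C-5). Conditions (C-1) and (C-3) give the sampling model, (A-1) and (A-3).
Condition (C-2) contains (A-2), together with Lipschitz continuity in $\theta$.
Condition (C-5) requires $\varphi$ to be $C^2$ and strongly convex, which implies
(A-5). The weaker (A-5) also admits the Kullback--Leibler generator $x\log x-x$ on
$[0,\infty)$ with a positive model, although this generator is neither strongly
convex nor differentiable at $0$.

Condition (C-4) needs a comment. It asks that $\E(w^2\mid X)$ and
$\E(\varphi(w)^2\mid X)$ be finite for every $X$, but the proof in \cite{OS20} uses
it to supply \emph{unconditional} second moments, as required by Theorem~3 there.
In that sense it implies (A-4). Condition (A-4) is also the usual prerequisite for
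defining $\E(w\mid X)$, and it is automatic for non-negative weights, since then
$\E|w|=\E\mu_*(X)\le\max\mu_*<\infty$. If (C-4) is read only pointwise and
non-integrable signed weights are admitted, the original statement is false.

\begin{ex}[Integrability cannot be omitted]
Let $U=1$, $\Theta=[-1,1]$, $\mu_\theta\equiv\theta$ and $\varphi(a)=a^2$. Let $x$
be uniform on $[0,1]$ and $w\mid x\sim N(0,\sigma(x)^2)$. Here
$\sigma(x):=1/\Phi^{-1}((1+x)/2)$ for $0<x<1$, $\sigma(0)=\sigma(1):=1$, and $\Phi$
is the standard normal distribution function. All conditional moments are finite,
$\mu_*\equiv0$, and the other conditions hold. However, $1/\sigma(x)$ is
distributed as $|N(0,1)|$, so $w$ is standard Cauchy, and so is the sample mean of
the weights. The estimator is the point of $[-1,1]$ nearest to this mean. Hence
$\Prob(\|\mu_{\hat\theta_n}-\mu_*\|=1)=1/2$ for every $n$.
\end{ex}

\section{Conclusion and future works}
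\label{sec:conclusion}

The consistency of BHLR follows from a variance bound for indicators and one use of
Fatou's lemma. The index set enters only through the fraction of tuples that contain
a given node. The same proof therefore applies when only a deterministic subset of
$\J$ is observed, provided that each node lies in a fraction at most $\delta_n\to0$
of the observed tuples: replace $U^2/n$ by $U\delta_n$ in \eqref{eq:key} below.

Like the original theorem, Theorem~\ref{theo:main} gives no rate. It would be
interesting to see whether a quantitative form of the argument can treat models
that grow with $n$.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Preliminary for proofs}

Recall that $Y_n\dto Y$ in a Euclidean space means that the distribution functions
converge at each continuity point of the limit. We use two textbook facts. In both,
the $Y_n$ take values in a closed set $D$.
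\begin{itemize}
\item \textbf{Helly's selection theorem} \cite[Theorem~2.4 and Lemma~2.5]{vdV98}.
If $D$ is compact, some subsequence of $Y_n$ converges in distribution to a
$D$-valued random vector.
\item \textbf{Portmanteau lemma} \cite[Lemma~2.2]{vdV98}. Let $Y_n\dto Y$, and let
$g:D\to\R$ be continuous. If $g$ is bounded, then $\E g(Y_n)\to\E g(Y)$. If
$g\ge0$, then $\E g(Y)\le\liminf\E g(Y_n)$ (Fatou's lemma).
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:indep}}
\label{app:prop}

Let $F_n$, $F$ and $G$ be the distribution functions of $T_n$, $T$ and $Z$. Fix
$(t,z)$, and put $\xi_{\bs i}:=\bs 1(Z_{\bs i}\le z)-G(z)$, where inequalities are
coordinatewise. Then $\E(\xi_{\bs i}\xi_{\bs j})$ is $0$ if $\bs i$ and $\bs j$ are
disjoint, and is at most $1$ otherwise. Each node belongs to a fraction $U/n$ of the
indices, so each index meets a fraction at most $U^2/n$ of them. Averaging over $I$
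and then dropping the indicator, we obtain
\begin{align}
\big\{\Prob(T_n\le t,\,Z_I\le z)-F_n(t)G(z)\big\}^2
&=\bigg\{\E\bigg(\bs 1(T_n\le t)\,\frac1{|\J|}\sum_{\bs i\in\J}\xi_{\bs i}\bigg)\bigg\}^2
\nonumber\\
&\le\frac1{|\J|^2}\sum_{\bs i,\bs j\in\J}\E(\xi_{\bs i}\xi_{\bs j})
\le\frac{U^2}{n}
\label{eq:key}
\end{align}
by the Cauchy--Schwarz inequality. If $(t,z)$ is a continuity point of $F(t)G(z)$,
then either $G(z)=0$ or $F$ is continuous at $t$. In both cases
$F_n(t)G(z)\to F(t)G(z)$ along the subsequence, and \eqref{eq:key} gives the
assertion. \qed

\subsection{Proof of Theorem~\ref{theo:main}}
\label{app:theo}

For $\theta\in\Theta$ and $Z=(w,X)\in\R\times\X^U$, define the excess loss
\[
h(\theta,Z):=d_\varphi(\mu_*(X),\mu_\theta(X))
+(w-\mu_*(X))\{\varphi'(\mu_*(X))-\varphi'(\mu_\theta(X))\}.
\]
It is affine in $w$, with coefficients that are continuous on the compact set
$\Theta\times\X^U$. Hence $h$ is continuous and $|h|\le C(1+|w|)$ for some constant
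$C$. By \eqref{eq:three} and the definition of $\hat\theta_n$,
\begin{equation}
\E\,h(\hat\theta_n,Z_I)=\E\{L_n(\hat\theta_n)-L_n(\theta_*)\}\le0 .
\label{eq:basic}
\end{equation}

By Helly's theorem, every subsequence has a further subsequence along which
$\hat\theta_n\dto T$ for some $\Theta$-valued $T$. It suffices to prove the
assertion along the latter. There, Proposition~\ref{prop:indep} gives
$(\hat\theta_n,Z_I)\dto(T,Z)$ with $T$ independent of $Z$, and thus
\[
\E\,d_\varphi(\mu_*(X),\mu_T(X))
\;=\;\E\,h(T,Z)
\;\le\;\liminf\E\,h(\hat\theta_n,Z_I)
\;\overset{\eqref{eq:basic}}{\le}\;0 .
\]
The equality holds because $\E(w\mid T,X)=\mu_*(X)$ by independence. The first
inequality is Fatou's lemma for $h+C(1+|w|)\ge0$; the added term has the same finite
expectation under $Z_I$ as under $Z$, so it cancels.

Since $d_\varphi(a,b)>0$ for $a\ne b$, it follows that $\mu_T(X)=\mu_*(X)$ almost
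surely. The function $\theta\mapsto\|\mu_\theta-\mu_*\|^2$ is bounded, and it is
continuous by dominated convergence. Therefore
\[
\E\|\mu_{\hat\theta_n}-\mu_*\|^2\;\to\;\E\|\mu_T-\mu_*\|^2
=\E\big[\{\mu_T(X)-\mu_*(X)\}^2\big]=0 .
\]
Convergence in probability follows from Markov's inequality. \qed

\end{document}
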